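# SHARP LOWER BOUNDS ON NORMAL AND CHI-SQUARED EMPIRICAL BAYES REGRET VIA THE IMPLIED MARGINAL

Claude

*Autonomous unpublished manuscript*

*Abstract:* Read backward, Robbins' formula assigns a marginal density to an estimator. Muralidharan (2012) bounded the regret from below by the error of this implied marginal, with a constant that depends on the unknown prior. We determine how far such a bound can be taken.

For exponential families with strongly log-concave carrier, we prove a dimension-free bound that uses only the concentration profile of the prior. For every profile with a finite second moment, it is sharp up to constants in the normal family. For subgaussian priors of scale $s>1$ and unit noise, the largest truncated squared error of the log marginal compatible with regret $\delta$ has exact order $(\delta/\sqrt{\log(1/\delta)})^{\gamma}$, where $\gamma=4s^2/(1+s^2)^2$. The same order holds for the squared Hellinger distance between two such mixtures, provided it is at most $1/2$. For normal means on the line, Muralidharan's inequality holds with a finite constant throughout the subgaussian class if and only if $s\le 1+\sqrt2$.

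We also find the exact order for chi-squared data with $k\ge5$ degrees of freedom and priors on $[1,\infty)$ with tail index $p$. It is linear in the regret if and only if $p\ge k/2-2$.

*Key words and phrases:* Chi-squared estimation, empirical Bayes, Hellinger distance, regret bound, score matching, weak Poincaré inequality.

## 1. Introduction

Let $\theta$ be drawn from an unknown prior $G$, and let $z$ given $\theta$ have density
$$f_\theta(z)=\exp(\theta\cdot z-\psi(\theta))f_0(z).$$
Under squared error loss, the Bayes rule is $t_G=\nabla\log(f_G/f_0)$, where $f_G$ is the marginal density of $z$. The regret of another rule $t$ is $\Delta(t,G)=E_G|t-t_G|^2$. Much of empirical Bayes (EB) theory shows that a good estimate of $f_G$ yields small regret (Jiang and Zhang (2009); Muralidharan (2012)). For normal means with bounded priors, Chen and Wu (2026) found the sharp inequality of this kind.

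Muralidharan (2012) also raised the converse question. Write $t=\nabla\log(f_t/f_0)$, and call $f_t$ the *implied marginal*. His Theorem 2 states that on the line, with $f_t$ scaled to agree with $f_G$ at a point $z_0$,
$$E_G\Big|\log\frac{f_t}{f_G}\Big|\le B_G\,\Delta(t,G)^{1/2},\qquad B_G^2=\int_{-\infty}^{z_0}\frac{F_G^2}{f_G}+\int_{z_0}^{\infty}\frac{(1-F_G)^2}{f_G},\tag{1.1}$$
where $F_G$ is the marginal cdf. He read this as evidence that every good EB method is implicitly a good density estimator, and proposed checking a rule by comparing $f_t$ with the data. Both uses depend on $B_G$, which is unknown and may be infinite.

Regret is a Fisher divergence, so the question also arises in score matching. That method is known to be insensitive to the weights of separated components (Wenliang and Kanagawa (2020)), and its efficiency is governed by Poincaré and log-Sobolev inequalities (Koehler, Heckett and Risteski (2023)). Ghosh et al. (2025) develop the connection with EB. Normal mixtures satisfy these inequalities when the prior is bounded, or subgaussian on a scale small relative to the noise (Zimmermann (2013); Wang and Wang (2016); Chen, Chewi and Niles-Weed (2021)).

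The closest earlier work is Block et al. (2022). Using rare, distant atoms, they showed that the log-Sobolev inequality can fail once the scale of the prior exceeds that of the noise. Our examples use the same device. The exponent $\gamma$ also appears in their work, in a one-dimensional comparison of the tail of $f_G$ with its density.

In this paper, we find what replaces the linear inequalities when they fail. For strongly log-concave carriers, one formula converts the concentration profile of the prior into a lower bound on regret, in any dimension. In the normal family it is exact up to constants, including logarithmic factors. It locates the tail condition at which (1.1) breaks down, and shows that even an asymptotically minimax EB estimator can have an implied marginal that converges polynomially more slowly than necessary. We then solve the same problem in the chi-squared model of Muralidharan (2012), which needs a different argument.

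## 2. Regret and the Implied Marginal

In this section, we state the lower bound and show that it cannot be improved. Proofs are in the Appendix.

### 2.1. Setup, mismatch and classes of priors

Throughout Section 2, $z$ and $\theta$ lie in $\mathbb R^d$, and
$$f_0(z)=\exp(-|z|^2/2-W(z)),\qquad W:\mathbb R^d\to\mathbb R\text{ convex}.\tag{2.1}$$
Constant $W$ gives the normal family $\mathcal N(\theta,I)$. An *estimator* is the gradient of a locally Lipschitz function, so that it has an implied marginal. This covers all Bayes rules and all locally bounded separable rules.

Since $f_t$ is defined only up to scale and need not be integrable, we measure its error by the *mismatch*
$$D(t,G)=\inf_{c\in\mathbb R}E_G\Big[\Big(\log\frac{f_t}{f_G}-c\Big)^2\wedge1\Big].$$
The mismatch is at most the left side of (1.1). If $f_t$ is a density, it is also at most a constant times $H^2(f_t,f_G)=\int(\sqrt{f_t}-\sqrt{f_G})^2$. An example with large mismatch is therefore bad in both of those senses.

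A *profile* is a nonincreasing function $\tau:[0,\infty)\to(0,1]$ that equals $1$ on some interval $[0,r_0]$, $r_0>0$, and has $V=\int_0^\infty2r\tau(r)\,dr<\infty$. The class $\mathcal G_d(\tau)$ consists of the priors on $\mathbb R^d$ with finite mean such that
$$G(|h-E_Gh|\ge r)\le\tau(r)\quad\text{for all }r\ge0\text{ and all 1-Lipschitz }h.$$
A tail bound on $|\theta|$ gives a condition of this form, since $|h-E_Gh|\le|\theta|+E_G|\theta|$. In high dimensions the condition is much weaker than such a bound.

Fix $K>1$. The subgaussian profile of scale $s$ is $\tau_s(r)=1\wedge Ke^{-r^2/2s^2}$. With $K=2$, its class contains $\mathcal N(0,s^2I)$ for every $d$.

### 2.2. Bounding the regret from below

Let $q(y)=e^{y^2/2}/\sqrt{1+y^2}$ for $y\ge0$, and $q(y)=1$ for $y<0$. Define
$$y(a)=\frac a2-\frac{\log(1/\tau(a))}{a},\qquad \Psi(\delta)=\sup_{a>0}\,\min\{\tau(a),\ \delta\,q(y(a))\}.\tag{2.2}$$
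Then $\Psi(\delta)\to0$ as $\delta\to0$, and
$$\delta\wedge1\le\Psi(\delta)\le1,\qquad\Psi(x)\le(1\vee x/\delta)\,\Psi(\delta).\tag{2.3}$$

To interpret (2.2), consider a normal mixture with a main atom at $0$ and an atom of relative weight $\tau(a)$ at $a$. The two components cross at distance $y(a)$ from the rare atom. When $y(a)$ is large, misstating the weight of the rare component by a constant factor need only cost regret of order $\tau(a)/q(y(a))$. We show that no prior in the class, in any dimension, conceals an error more cheaply.

**Lemma 1.** *Assume (2.1) and let $G\in\mathcal G_d(\tau)$. If $u$ is locally Lipschitz and $P_G(u>0)\le1/2$, then for every $v>0$,*
$$P_G(u>3v)\le C\,\Psi\big(v^{-2}E_G(|\nabla u|^2;\ v<u<3v)\big),$$
*where $C$ depends only on $V$.*

Summing Lemma 1 over the levels of $\log(f_t/f_G)$ gives the main bound.

**Theorem 1.** *Assume (2.1) and let $G\in\mathcal G_d(\tau)$. For a constant $C$ that depends only on $V$, every estimator $t$ satisfies*
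$$D(t,G)\le C\,\Psi(\Delta(t,G)).$$
*If also $Q\in\mathcal G_d(\tau)$ and $H^2(f_Q,f_G)\le1/2$, then*
$$H^2(f_Q,f_G)\le C\,\Psi(\Delta(t_Q,G)).$$

The restriction on $H^2$ excludes nearly singular pairs, such as a point mass $G$ placed at a rare, isolated atom of $Q$.

Theorem 1 amounts to a weak Poincaré inequality in the sense of Röckner and Wang (2001). Summing over levels is the standard route to such inequalities (Barthe, Cattiaux and Roberto (2005)), so the work lies in Lemma 1. Its proof uses three nested level sets. The outer pair shows that the middle set is very unlikely under a typical $\theta$. The inner pair shows that, at small cost in regret, the innermost set can be reached only from those $\theta$ that make the middle set very likely. Concentration of $G$ is then applied across the sum of these two gaps.

### 2.3. Sharpness

**Theorem 2.** *Consider the normal family in any dimension. For every profile $\tau$ there is $c>0$, depending only on $\tau$, with the following property. For each $\delta\in(0,1]$, there are a prior $G\in\mathcal G_d(\tau)$ with at most two atoms and an estimator $t$ such that*
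$$\Delta(t,G)\le\delta,\qquad D(t,G)\ge c\,\Psi(\delta).$$

Hence regret controls mismatch linearly exactly when $y(a)$ is bounded above, as it is for $\tau_s$ with $s\le1$. Our interest is in the remaining cases.

Let $\omega_D(\delta)$ be the supremum of $D(t,G)$ over $G\in\mathcal G_d(\tau)$ and $t$ with $\Delta(t,G)\le\delta$. Let $\omega_H(\delta)$ be the supremum of $H^2(f_Q,f_G)$ over $G,Q\in\mathcal G_d(\tau)$ with $\Delta(t_Q,G)\le\delta$ and $H^2(f_Q,f_G)\le1/2$. Write $\gamma=\gamma(s)=4s^2/(1+s^2)^2$.

**Corollary 1.** *In the normal family, as $\delta\downarrow0$, each of $\Psi(\delta)$, $\omega_D(\delta)$ and $\omega_H(\delta)$ has the following exact order, with constants free of $d$.*

| Profile $\tau(r)$ | Exact order |
|---|---|
| $1\wedge Ke^{-r^2/2s^2}$, $s>1$ | $\big(\delta/\sqrt{\log(1/\delta)}\big)^{\gamma}$ |
| $1\wedge Ke^{-r/s}$, $s>0$ | $\exp\big(-\sqrt{8\log(1/\delta)}/s\big)$ |
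| $1\wedge Kr^{-p}$, $p>2$ | $(\log(1/\delta))^{-p/2}$ |

Restricting attention to Bayes rules therefore gains nothing. Already under exponential tails, no positive power of the regret bounds the density error.

### 2.4. The range of the square-root bound

Next we ask when (1.1) holds with any finite constant, allowing the most favorable scaling of $f_t$:
$$\inf_cE_G\Big|\log\frac{f_t}{f_G}-c\Big|\le B\,\Delta(t,G)^{1/2}\quad\text{for all estimators }t.\tag{2.4}$$

**Theorem 3.**

(i) *If $s<1+\sqrt2$, then (2.4) holds for every $d$, every family (2.1) and every $G\in\mathcal G_d(\tau_s)$, with $B$ depending only on $s$ and $K$.*

(ii) *If $s=1+\sqrt2$, it holds in the normal family for every $G\in\mathcal G_1(\tau_s)$, with $B$ depending only on $K$.*

(iii) *If $s>1+\sqrt2$, there is a single prior $G\in\mathcal G_1(\tau_s)$ for which, in the normal family, it fails for every finite $B$.*

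### 2.5. Aside: Minimax estimators with poor marginals

The same gap occurs for data-driven rules. Let $\hat t$ be built from $N$ independent draws from $f_G$, and let $\mathbb E$ average over those draws and any auxiliary randomization.

**Corollary 2.** *Consider the normal family on the line, and let $s>1$. Every $\hat t$ satisfies $\mathbb ED(\hat t,G)\le C(\mathbb E\Delta(\hat t,G))^\gamma$ for $G\in\mathcal G_1(\tau_s)$. Conversely, for large $N$, every $\hat t$ has a randomized modification $\tilde t$ such that*
$$\mathbb E\Delta(\tilde t,G)\le\mathbb E\Delta(\hat t,G)+\frac{C\log N}N\ \text{ for every prior }G,\qquad\sup_{G\in\mathcal G_1(\tau_s)}\mathbb ED(\tilde t,G)\ge cN^{-\gamma}.$$
*The constants depend only on $s$ and $K$.*

The class contains all priors on a short interval, so its minimax regret is at least of order $N^{-1}(\log N/\log\log N)^2$ (Polyanskiy and Wu (2021, Theorem 1)). The modification thus preserves asymptotic minimaxity, including the leading constant.

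The nonparametric maximum likelihood estimator is translation equivariant, and has regret $N^{-1+o(1)}$ over subgaussian priors (Chen and Wu (2026, Corollary 4)). So the worst mismatch among asymptotically minimax estimators is exactly $N^{-\gamma+o(1)}$. For $s=3$ the exponent is $0.36$, although $f_G$ can be estimated at squared Hellinger rate $N^{-1+o(1)}$ (Zhang (2009)).

## 3. Application: The Chi-Squared Problem

Now let $z\mid\theta\sim\chi^2_k/\theta$ with $k\ge5$. The implied marginal is defined by $t=(k-2)/z-2f_t'/f_t$, and regret and mismatch are as before.

For $p>0$ and $K>1$, let $\mathcal C$ be the class of priors on $[1,\infty)$ with $G(\theta\ge m)\le Km^{-p}$ for all $m\ge1$. This is the type of tail condition used in Corollary 1 of Muralidharan (2012). The lower endpoint fixes the scale, since shrinking $\theta$ reduces regret without changing mismatch.

Put $\beta=2p/(k-4)$. For $\delta\le1$, define
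$$\Psi_\chi(\delta)=\begin{cases}\delta,&\beta\ge1,\\ \delta^\beta/\log^p(e/\delta),&\beta<1,\end{cases}$$
and let $\Psi_\chi(\delta)=1$ for $\delta>1$.

**Theorem 4.** *For all $G,Q\in\mathcal C$ and all estimators $t$,*
$$D(t,G)\le C\,\Psi_\chi(\Delta(t,G)),\qquad H^2(f_Q,f_G)\le C\,\Psi_\chi(\Delta(t_Q,G)).$$
*For every sufficiently small $\delta$, there are $G,Q\in\mathcal C$, each with at most three atoms, such that $\Delta(t_Q,G)\le\delta$ while $D(t_Q,G)$ and $H^2(f_Q,f_G)$ are at least $c\,\Psi_\chi(\delta)$. The constants depend only on $k$, $p$ and $K$.*

The exponent worsens as $k$ grows, because more precise observations isolate rare components more completely. For example, the tail condition of Muralidharan's Corollary 1 allows $k=20$ and $p=3$. Here $\beta=3/8<1/2$, so no version of (1.1) holds uniformly over the class.

## 4. Conclusion

Small regret does force the implied marginal toward the truth, but the rate is set by the tails of the prior and can be as slow as logarithmic. We found that rate, up to constants, for normal means in every dimension and for the chi-squared problem. A visible discrepancy between $f_t$ and the data may reflect only the weight of a rare, isolated component, which hardly affects the rule.

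Some questions are left open. We settled the endpoint $s=1+\sqrt2$ only for normal means on the line. The estimator in Corollary 2 is constructed for the purpose, and we do not know whether minimizing Stein's unbiased risk estimate over priors gives an equally poor marginal. We have also not treated discrete families.

## Appendix: Proofs

The constants $C$ and $c$ are positive and may change from line to line. We write $\phi$ and $\Phi$ for the standard normal density and cdf, and $\xi$ for a standard normal variable.

For the examples we use one elementary fact. Let $u=\log(f_t/f_G)$ and $0<v\le2$. For any $\alpha$,
$$P_G(u\le\alpha)\wedge P_G(u\ge\alpha+v)\ge\pi_0\quad\Longrightarrow\quad D(t,G)\ge\pi_0v^2/4,\tag{A.1}$$
because any constant is at distance at least $v/2$ from $u$ throughout one of the two events.

### A.1. Proof of Lemma 1

For a function $w$ on $\mathbb R^d$, let $w^*$ be the nondecreasing function on $\mathbb R$ such that $w^*(\xi)$ has the law of $w(z)$ under $f_\theta$. We use two known facts.

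(a) If $w$ is 1-Lipschitz, so is $w^*$.

(b) If $w$ is bounded and locally Lipschitz with $E_\theta|\nabla w|^2<\infty$, then $w^*$ is locally absolutely continuous and $E[(w^*)'(\xi)^2]\le E_\theta|\nabla w|^2$.

For the standard normal law, (a) is a form of Gaussian isoperimetry and (b) is the rearrangement inequality of Ehrhard (1984). Under (2.1), $f_\theta$ is the image of that law under a 1-Lipschitz map $T$ (Caffarelli (2000)). Both facts follow for $f_\theta$ by applying them to $w\circ T$.

*Step 1: Lipschitz functions of $\theta$.* For a set $A$ with $0<P_\theta(A)<1$, the function $h(\theta)=\Phi^{-1}(P_\theta(A))$ is 1-Lipschitz. For the normal family this is classical (see Bakry and Ledoux (1996)).

In general, take a unit vector $e$ and $w(z)=e\cdot z$. The derivative of $P_\theta(A)$ in direction $e$ is
$$\mathrm{Cov}_\theta(1_A,w)\le\mathrm{Cov}(1_{\{\xi>-h\}},w^*(\xi))\le\mathrm{Cov}(1_{\{\xi>-h\}},\xi)=\phi(h).$$
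The first inequality is the Neyman–Pearson lemma. The second holds because $x-w^*(x)$ is nondecreasing, by (a). Thus $|\nabla h|\le1$.

*Step 2: The cost of crossing a level.* Put $\delta_\theta=v^{-2}E_\theta(|\nabla u|^2;\ v<u<3v)$. We may assume $E_G\delta_\theta<\infty$ and $P_G(u>3v)>0$. All the $f_\theta$ are positive, so
$$h_i(\theta)=\Phi^{-1}(P_\theta(u>iv)),\qquad i=1,2,3,$$
are finite and 1-Lipschitz.

For $i=1,2$, let $w=(u\vee iv)\wedge(i+1)v$. Then $w^*$ rises by $v$ on $[-h_i,-h_{i+1}]$. By (b) and the Cauchy–Schwarz inequality, for $G$-almost every $\theta$,
$$1\le\delta_\theta\int_{h_{i+1}}^{h_i}\frac{dx}{\phi(x)}\le C\,\delta_\theta\,q(h_i)\,q(-h_{i+1}).\tag{A.2}$$
The last step uses $q\ge1$ and $\int_0^ydx/\phi(x)\le Cq(y)$ for $y\ge0$.

*Step 3: The outer pair.* Let $\ell=\log q$. Then $\ell'(y)=y_+^3/(1+y_+^2)$ and $0\le\ell''\le2$. Every 1-Lipschitz $h$ has variance at most $V$ under $G$, so Taylor's theorem gives
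$$E_G\ell(h)\le\ell(E_Gh)+V.$$
Since $E_G\Phi(h_1)\le1/2$, Chebyshev's inequality gives $\Phi(E_Gh_1-2\sqrt V)\le2/3$. Hence $E_Gh_1\le2\sqrt V+1$.

Take logarithms in (A.2) with $i=1$, integrate, and use $E_G\log\delta_\theta\le\log E_G\delta_\theta$. We obtain
$$1\le\delta\,q(-E_Gh_2),\qquad\delta:=C_1E_G\delta_\theta,\tag{A.3}$$
where $C_1\ge1$ depends only on $V$. By (2.3), it suffices to prove $P_G(u>3v)\le C\Psi(\delta)$.

*Step 4: The inner pair.* We may assume $\Psi(\delta)<1/2$, and then $\delta\le\Psi(\delta)$. Define $m>y>0$ by
$$\delta q(m)=1,\qquad\delta q(y)=2\Psi(\delta).$$
By (A.3), $E_Gh_2\le-m$, so $G(h_2>y)\le\tau(m+y)$.

The function $\Phi(x)q(-x)$ is bounded. So where $h_2\le y$, (A.2) with $i=2$ gives $\Phi(h_3)\le C\delta_\theta q(y)$. Therefore
$$P_G(u>3v)=E_G\Phi(h_3)\le C\Psi(\delta)+\tau(m+y).$$

It remains to show that $\tau(a)\le2\Psi(\delta)$ for $a=m+y$. If not, then
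$$\tau(a)>\frac{q(y)}{q(m)}\ge e^{(y^2-m^2)/2}=e^{a(y-m)/2},$$
and so $y(a)\ge a/2+(y-m)/2=y$. Definition (2.2) then gives $\Psi(\delta)\ge\min\{\tau(a),\delta q(y)\}=2\Psi(\delta)$, a contradiction. ∎

### A.2. Proof of Theorem 1

Let $u$ be locally Lipschitz, and put $\mathcal E=E_G|\nabla u|^2$. We show that
$$\inf_cE_G[(u-c)^2\wedge1]\le C\Psi(\mathcal E).\tag{A.4}$$
We may assume $0<\mathcal E<\infty$ and that $u$ has median $0$. For $j\ge1$, let $v_j=3^{-j}$ and $\mathcal E_j=E_G(|\nabla u|^2;\ v_j<u<3v_j)$. Then $\sum_j\mathcal E_j\le\mathcal E$, and $u_+^2\wedge1\le81\sum_jv_j^21_{\{u>3v_j\}}$. By Lemma 1 and (2.3),
$$E_G(u_+^2\wedge1)\le C\sum_jv_j^2\Psi(\mathcal E_j/v_j^2)\le C\Psi(\mathcal E)\sum_j(v_j^2+\mathcal E_j/\mathcal E)\le C\Psi(\mathcal E).$$
The same argument for $-u$ proves (A.4). Taking $u=\log(f_t/f_G)$ gives the first claim.

For the second, let $u=\log(f_Q/f_G)$ and $w=f_Q/(f_G+f_Q)$. Since $\nabla w=w(1-w)\nabla u$,
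$$\int|\nabla w|^2(f_G+f_Q)=\int w^2(1-w)|\nabla u|^2f_G\le E_G|\nabla u|^2.\tag{A.5}$$
As $0\le w\le1$, applying (A.4) under each prior gives
$$\mathrm{Var}_Gw+\mathrm{Var}_Qw\le C\Psi(\Delta(t_Q,G)).$$

Let $\lambda=\frac12\int(f_Q-f_G)^2/(f_G+f_Q)$, so that $H^2/2\le\lambda\le H^2$. Under $(f_G+f_Q)/2$, the function $w$ has mean $1/2$ and variance $\lambda/4$. Also $E_Qw-E_Gw=\lambda$. Splitting the variance into within-group and between-group parts yields
$$\lambda(1-\lambda)=2(\mathrm{Var}_Gw+\mathrm{Var}_Qw).$$
If $H^2\le1/2$, the left side is at least $H^2/4$. ∎

### A.3. Proof of Theorem 2

It is enough to treat $d=1$, since further coordinates of $\theta$ and $t$ can be set to zero. Choose $a$ with $\min\{\tau(a),\delta q(y(a))\}\ge\Psi(\delta)/2$.

If $y(a)\le1$ or $a\le V/r_0$, then $\Psi(\delta)\le C\delta$. Take $G$ to be the point mass at $0$ and $t\equiv\sqrt\delta$. The regret is $\delta$, and (A.1) applied to $u=\sqrt\delta\,z$ gives $D\ge c\delta$.

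Otherwise, write
$$\epsilon=\tau(a),\qquad y=y(a),\qquad b=a-y,\qquad J=[b,\,b+1/y].$$
Let $G_a$ put mass $\epsilon/(1+\epsilon)$ at $a$ and the rest at $0$. For 1-Lipschitz $h$, the deviation $|h-E_{G_a}h|$ is at most $a$ at the rare atom. At the other atom it is at most $a\epsilon\le V/a\le r_0$. Hence $G_a\in\mathcal G_1(\tau)$.

We have $\phi(b)=\epsilon\phi(y)$, and $\phi(z)\le\epsilon\phi(z-a)$ for $z\ge b$. On $J$, $\phi(z-a)\le\phi(y-1/y)\le e\phi(y)$. Thus
$$P_{G_a}(J)\le2e\,\epsilon\,\phi(y)/y.\tag{A.6}$$
Take $t=t_{G_a}+vy1_J$, where $v^2=\min\{1,\delta q(y)/(3\epsilon)\}$. By (A.6), its regret is at most $3v^2\epsilon/q(y)\le\delta$.

The log ratio $u$ rises by $v$ across $J$ and is constant on each side. Each side has probability at least $\epsilon/4$, because $J\subset[0,a]$. By (A.1),
$$D(t,G_a)\ge\epsilon v^2/16\ge\Psi(\delta)/96.\qquad∎$$

### A.4. Proof of Corollary 1

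We keep the notation of A.3. For all three profiles and large $a$, $\tau(a)$ is continuous and decreasing, while $y(a)$ is increasing and $y(a)\asymp a$. So for small $\delta$ we have $\Psi(\delta)=\tau(a)=\epsilon$, where $a$ is the large solution of
$$\delta=\epsilon/q(y)\asymp a\phi(b).$$
Since $a/2\le b\le a$, this gives $b=\sqrt{2\log(1/\delta)}+o(1)$.

For the first profile, $b=a(1+s^{-2})/2+O(1/a)$, and hence
$$\epsilon\asymp\phi(b)^\gamma.\tag{A.7}$$
For the second, $b=a/2+1/s+o(1)$. For the third, $b=a/2+o(1)$. The stated orders of $\Psi$ follow. Theorems 1 and 2 give $\omega_D\asymp\Psi$ and $\omega_H\le C\Psi$.

For the lower bound on $\omega_H$, let $G$ be the point mass at $0$ and let $Q=G_a$. Then $t_Q(z)=a/(1+e^{a(b-z)})$. Using $\phi(b+x)\le\phi(b)e^{-bx}$,
$$\Delta(t_Q,G)\le a^2\phi(b)\int(1\wedge e^{2ax})e^{-bx}dx=a^2\phi(b)\Big(\frac1b+\frac1{2a-b}\Big)\le C\delta.$$
Also $P_Q(z>a)\ge\epsilon/4$. Since $y>0$ means $\epsilon>e^{-a^2/2}$, we have $P_G(z>a)\le\phi(a)/a=o(\epsilon)$. Hence $c\epsilon\le H^2(f_Q,f_G)\le2\epsilon$. Replacing $\delta$ by $\delta/C$ and using (2.3) completes the proof. ∎

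### A.5. Proof of Theorem 3

For $s>1$, $\gamma(s)$ is decreasing, and $\gamma(1+\sqrt2)=1/2$.

(i) The classes increase with $s$, so we may assume $s>1$. By Corollary 1, $\Psi(\delta)\le C\delta^\gamma$ for all $\delta$. Center $u=\log(f_t/f_G)$ at a median. Lemma 1 gives
$$P_G(|u|>3v)\le1\wedge C(\Delta/v^2)^\gamma.$$
Since $2\gamma>1$, integrating over $v$ gives $E_G|u|\le C\Delta^{1/2}$.

(ii) Translate so that $E_G\theta=0$. We bound $B_G$ in (1.1) with $z_0=0$. By symmetry, only the integral over $z>0$ needs attention. Put
$$L(z)=\int_{\theta>0}e^{\theta z-\theta^2/2}\,dG.$$
Jensen's inequality gives $f_G\ge e^{-V/2}\phi$, and clearly $f_G\ge\phi L$. So $f_G\ge c\phi(1+L)$.

Let $\epsilon(z)=G(\theta>z)$. Applying the Mills ratio bound to the components with $\theta\le z$ gives $1-F_G\le\epsilon+Cf_G$. It therefore suffices to bound
$$\int_1^\infty\frac{\epsilon(z)^2}{\phi(z)(1+L(z))}\,dz.\tag{A.8}$$

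At $s=1+\sqrt2$, we have $(1+s^{-2})/2=\sqrt2/s=2-\sqrt2$. Call this number $\kappa$. Fix $z\ge1$ with $\epsilon=\epsilon(z)>0$, and define $a$ by $Ke^{-a^2/2s^2}=\epsilon/2$. Then $a>z$ and $G(z<\theta<a)\ge\epsilon/2$. Consequently
$$\frac{L'(z)}z\ge\frac\epsilon2e^{az-a^2/2}\ge e^{a(z-\kappa a)},\qquad\frac{\epsilon^2}{\phi(z)}=Ce^{(z-\kappa a)(z+\kappa a)/2}.$$
If $a>2z$, the last expression is at most $Ce^{-cz^2}$, since $2\kappa>1$. If $a\le2z$, it is at most $C(L'/z)^r$, where $r=(z/a+\kappa)/2\in[0.54,0.8]$. In both cases,
$$\epsilon^2/\phi\le C\{e^{-cz^2}+(L'/z)^{0.54}+(L'/z)^{0.8}\}.$$
For fixed $r\in(1/2,1)$, Hölder's inequality gives
$$\int_1^\infty\frac{(L'/z)^r}{1+L}\le\Big(\int_1^\infty\frac{L'}{(1+L)^{1/r}}\Big)^r\Big(\int_1^\infty z^{-r/(1-r)}\Big)^{1-r}\le C_r.$$
This bounds (A.8).

(iii) Choose $\sigma\in(1+\sqrt2,s)$. Let $G$ put mass $\epsilon_j=e^{-a_j^2/2\sigma^2}$ at $a_j=A^{j^2}$ for $j\ge1$, and the rest at $0$. For large $A$,
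$$E_G\theta\le r_0\wedge1,\qquad\sum_{i\ge j}\epsilon_i\le2\epsilon_j\le\tau_s(a_j+1)\quad\text{for all }j.$$
Since $|h-E_Gh|\le\theta+E_G\theta$, it follows that $G\in\mathcal G_1(\tau_s)$.

Put $b_j=a_j(1+\sigma^{-2})/2$. Because $a_{j-1}=o(a_j)$, on $[b_j,b_j+1]$ we have
$$f_G\le\phi(b_j-a_{j-1})+2\epsilon_j\phi(a_j-b_j-1)=\epsilon_j^{1/\gamma(\sigma)+o(1)}=o(\epsilon_j^2).$$
So $t_j=t_G+1_{[b_j,b_j+1]}$ has regret $o(\epsilon_j^2)$. Its log ratio rises by $1$ across the interval, and each side has probability at least $\epsilon_j/2$. The left side of (2.4) is therefore at least $\epsilon_j/4$, and no finite $B$ works. ∎

### A.6. Proof of Corollary 2

The first claim follows from Theorem 1, the bound $\Psi(\delta)\le C\delta^\gamma$, and Jensen's inequality.

For the second, use the notation of A.3 and choose the large $a$ with $\epsilon\phi(y)/y=1/N$. Then $y^2\asymp\log N$ and $\phi(b)=y/N$, so (A.7) gives $\epsilon\ge cN^{-\gamma}$. Let $I$ indicate that no observation falls in $J$, and let $S$ be an independent uniform sign. Define
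$$\tilde t=\hat t+SIy1_J.$$
The cross term in the regret has mean zero. For any prior $G$, the added expected regret is thus
$$y^2P_G(J)(1-P_G(J))^N\le y^2/N.$$

Under $G_a$, (A.6) shows that $I=1$ with probability at least $c$. On that event, the log ratios for the two signs differ by a function that rises by $2$ across $J$. We have $(x-x')^2\wedge1\le2(x^2\wedge1)+2(x'^2\wedge1)$, so (A.1) shows that the two mismatches sum to at least $\epsilon/8$. Hence $\mathbb ED(\tilde t,G_a)\ge c\epsilon$. ∎

### A.7. Proof of Theorem 4

Write $\nu=k/2>2$, so that $f_\theta(z)=C_k\theta^\nu z^{\nu-1}e^{-\theta z/2}$. With $u=\log(f_t/f_G)$, the regret is $4\mathcal E$, where $\mathcal E=E_G(u')^2$. Note that
$$\Psi_\chi(\delta)\ge c(\delta\wedge1),\qquad\Psi_\chi(x)\le C(1\vee x/\delta)\Psi_\chi(\delta).$$

*Step 1: Mass near zero.* For $0<x<1$, put $R(x)=\int_x^1dz/f_G(z)$. We claim that
$$F_G(x)\le C\,\Psi_\chi(1/R(x)).\tag{A.9}$$
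Let $P=F_G(x)$, $m=(2K/P)^{1/p}\ge1$ and $z_1=\log(em)/m\le1$.

At least half of $G$ lies in $[1,(2K)^{1/p}]$, so $f_G(z)\ge cz^{\nu-1}$ on $(0,1]$. Hence $\int_{z_1}^1dz/f_G\le Cz_1^{2-\nu}$.

Since $G(\theta\ge m)\le P/2$ and $P_\theta(z\le x)\le C(\theta x)^\nu$, we also have $\int_{\theta<m}\theta^\nu dG\ge cPx^{-\nu}$. For $z\le z_1$, it follows that
$$f_G(z)\ge c\,z^{\nu-1}m^{-1/2}Px^{-\nu}.$$
If $x<z_1$, this gives $\int_x^{z_1}dz/f_G\le Cm^{1/2}x^2/P\le C/P$. Whether or not $x<z_1$, we conclude that
$$R(x)\le C/P+CP^{-1/\beta}\log^{2-\nu}(e/P).$$

The claim is trivial if $R\le1$, so suppose $R>1$. When $\beta\ge1$, the display gives $P\le C/R$. When $\beta<1$, its second term dominates up to a constant, so $P\log^p(e/P)\le CR^{-\beta}$. This forces $\log(e/P)\ge c\log(eR)$, and (A.9) follows.

*Step 2: The upper bounds.* Let $u$ be locally Lipschitz with $u(1)=0$ and $0<\mathcal E<\infty$. Put $\bar u(x)=\int_x^1|u'|$ on $(0,1]$. For each $j\ge0$ for which $\{\bar u>2^{-j}\}$ is nonempty, write that set as $(0,x_j)$, and let $\mathcal E_j=\int_{x_j}^{x_{j+1}}(u')^2f_G$. The Cauchy–Schwarz inequality gives $4^{-j-1}\le\mathcal E_jR(x_j)$. By (A.9),
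$$\int_0^1(u^2\wedge1)f_G\le4\sum_j4^{-j}F_G(x_j)\le C\sum_j4^{-j}\Psi_\chi(4^{j+1}\mathcal E_j)\le C\Psi_\chi(\mathcal E),$$
where the last step is as in A.2.

For $z\ge1$ and $\theta\ge1$,
$$\frac{\int_z^\infty f_\theta}{f_\theta(z)}=\int_0^\infty(1+x/z)^{\nu-1}e^{-\theta x/2}dx\le C.$$
So $1-F_G\le Cf_G$ on $[1,\infty)$. With $g=|u|\wedge1$,
$$\int_1^\infty g^2f_G\le2\int_1^\infty g|g'|(1-F_G)\le C\Big(\mathcal E\int_1^\infty g^2f_G\Big)^{1/2}.$$
This part is therefore at most $C(\mathcal E\wedge1)$. We have proved (A.4) with $\Psi_\chi$ in place of $\Psi$, and hence the bound on $D$.

The class $\mathcal C$ is convex, so we may apply the same inequality under $(G+Q)/2$ to $w=f_Q/(f_G+f_Q)$. The variance of $w$ is at least $H^2/8$, and (A.5) controls its derivative. This proves the Hellinger bound.

*Step 3: The examples.* Since $H^2\ge cD$, it suffices to bound $D$ from below.

If $\beta\ge1$, take $G$ and $Q$ to be the point masses at $1$ and $1+\sqrt\delta$. They lie in $\mathcal C$ for small $\delta$. The regret is $\delta$, and $u$ is linear with slope $-\sqrt\delta/2$, so $D\ge c\delta$.

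Suppose $\beta<1$, so that $p<\nu-2$. For large $m$, set
$$\theta_1=1+2m,\quad\epsilon=\frac{\theta_1^{-p}}4,\quad b=\frac{\log(\epsilon\theta_1^\nu)}m\asymp\frac{\log m}m,\quad\theta_2=1+\frac2b,\quad\eta=e\,\theta_2^{-\nu}.$$
Let $G$ have weights proportional to $(1,\epsilon)$ at $(1,\theta_1)$. Let $Q$ have weights proportional to $(1,2\epsilon,\eta)$ at $(1,\theta_1,\theta_2)$. For large $m$, $\theta_2<\theta_1$ and $2\epsilon+\eta\le\theta_2^{-p}$, so both priors lie in $\mathcal C$.

Put $X=e^{m(b-z)}$ and $Y=e^{1-z/b}$. Then $f_G\le(1+X)f_1$, and up to an additive constant $u=\log\rho$, where
$$\rho=\frac{1+2X+Y}{1+X}=2+\frac{Y-1}{1+X}\ge1.$$
The third atom is chosen so that $Y-1$ vanishes at $z=b$, where $1/(1+X)$ changes abruptly. We have
$$|Y'|=Y/b,\qquad|Y-1|\le e|z-b|/b,\qquad X^2/(1+X)^3\le e^{-m|z-b|}.$$
Since $mb\ge1$,
$$(1+X)(u')^2\le\frac{2Y^2}{b^2}+\frac{2e^2}{b^2}m^2(z-b)^2e^{-m|z-b|}\le\frac C{b^2}e^{-z/(2b)}.$$
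Integrating against $f_1(z)\le C_kz^{\nu-1}$ gives $\Delta(t_Q,G)\le C_2b^{\nu-2}$.

As $m\to\infty$, $\rho\to2$ uniformly on $(0,1/m]$, a set of probability at least $c\epsilon$ under $f_G$. Also $\rho\to1$ uniformly on $[1,\infty)$, a set of probability at least $c$. By (A.1), $D(t_Q,G)\ge c\epsilon$.

Finally, choose $m$ so that $C_2b^{\nu-2}=\delta$. Then $m\asymp b^{-1}\log(1/b)$, and
$$\epsilon\asymp m^{-p}\asymp\delta^\beta/\log^p(e/\delta).\qquad∎$$
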